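# Best-Response Preference-CFR: Convergence in Every Zero-Sum Extensive-Form Game

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference-CFR (Pref-CFR), due to Ju et al., steers Counterfactual Regret Minimization toward a playing style through preference degrees $\delta$ and a vulnerability degree $\beta$. Its recommended form, Pref-CFR(BR), plays the action of largest weighted regret at each information set. The published analysis treats this as a no-regret rule, which it is not, and both the stated rate and the stated vulnerability guarantee fail.

We prove that Pref-CFR(BR) nevertheless converges in every two-player zero-sum game with perfect recall, for all preference degrees, at a polynomial rate. With rational payoffs the rate is $O(T^{-1/(2k)})$, where $k$ is the dimension of the strategy space. No game-independent exponent is possible. The proof shows that the strategy changes in only a polynomially vanishing fraction of rounds, uniformly in the payoffs, preferences and initial regrets. We use this fact to repair the vulnerability rule and extend its guarantee to extensive-form games. For the regret-matching form, we reduce the dependence on the largest preference degree from linear to square root, which is optimal.

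## 1 Introduction

Counterfactual Regret Minimization (CFR) (Zinkevich et al., 2007) is the basis of the strongest programs for imperfect-information games. It approximates a Nash equilibrium (NE), but gives the user no control over the style of the result. Ju et al. (2025) proposed Pref-CFR to provide such control. Their main theorem states that average regret is at most $L|\mathcal A|\delta^*/\sqrt T$, where $L$ is the payoff range, $|\mathcal A|$ the number of actions and $\delta^*$ the largest preference degree. It adds that, in normal-form games, vulnerability $\beta$ yields limiting exploitability at most $\beta$. The proof is written for the best-response form, Pref-CFR(BR), which the authors recommend and use in their Texas Hold'em experiments.

Two obstacles stand in the way of this theorem. First, Pref-CFR(BR) chooses pure actions deterministically, so it cannot be no-regret against all opponents. Section 3 shows that both stated bounds are false for it.

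Second, the theory of fictitious play (FP) does not fill the gap. In a game tree, an action is credited with what the *past* continuation strategies earned. The combined local choices therefore need not be a best response to the opponent's average strategy, even with equal preference degrees. Indeed, the method can fail under history-dependent tie-breaking (Section 5.1), whereas FP cannot.

To our knowledge, convergence of Pref-CFR(BR) was thus open. We settle it, with lexicographic tie-breaking as in the original paper, and strengthen the theorem in several ways.

- Every rule that ranks actions by nondecreasing functions of their regrets changes its strategy rarely in zero-sum self-play (Theorem 4.1). This is the main new step.
- Pref-CFR(BR) converges at a polynomial rate in every zero-sum extensive-form game (Theorem 4.2).
- If the vulnerability test is made only at sparse times, its guarantee holds, and does so in extensive form (Theorem 4.3).
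- For Pref-CFR(RM), the factor $|\mathcal A|\delta^*$ improves to $\sqrt{|\mathcal A|\delta^*}$ (Theorem 4.4).
- On an auxiliary game, either form finds the best style within an exploitability budget (Corollary 4.5).

**Related Work**

Earlier work falls into two groups. The first concerns best-response dynamics. Robinson (1951) proved that FP converges in zero-sum matrix games, and Shapiro (1958) extracted a polynomial rate with a dimension-dependent exponent. Rates slower than $T^{-1/2}$ were found by Daskalakis and Pan (2014), Wang (2025) and Abernethy et al. (2026). Heinrich et al. (2015) implement ordinary FP on a game tree using full best responses. The closest algorithm is CFVFP (Ju et al., 2024), which is Pref-CFR(BR) with equal preference degrees, up to tie-breaking. Its analysis rests on the same no-regret claim.

Our proof borrows several ideas from this literature. The induction on the number of actions in use is Robinson's. Fudenberg and Levine (1995) and Monderer et al. (1997) showed that FP has no regret *if* it switches rarely. Abernethy et al. (2021) exploited fixed tie-breaking orders in diagonal games. Lemma A.3 combines the be-the-leader argument (Kalai and Vempala, 2005) with the one-step improvement argument of Burch et al. (2019).

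The second group concerns methods with mixed iterates. These can be faster, and some regret-matching variants reach $O(1/T)$ in matrix games (Zhang et al., 2025). We claim no speed advantage over them. The upper bound in Theorem 4.4 uses the standard potential method (Hart and Mas-Colell, 2000; Cesa-Bianchi and Lugosi, 2003). Corollary 4.5 uses a standard exact penalty, in the spirit of restricted Nash responses (Johanson et al., 2007) and constrained CFR (Davis et al., 2019).

## 2 Notation and Preliminaries

### 2.1 Game Theory

We consider finite two-player zero-sum games with perfect recall, in sequence form (von Stengel, 1996). Let $\mathcal I$ contain the information sets of both players. A *pair* is $p=(I,a)$ with $I\in\mathcal I$ and $a\in\mathcal A(I)$. The parent $\operatorname{par}(I)$ is the last pair of the same player before $I$, or $\varnothing$ if there is none.

A strategy of player 1 is a vector $x\ge0$ with $x(\varnothing)=1$ and $\sum_a x(I,a)=x(\operatorname{par}(I))$. Strategies $y$ of player 2 are defined likewise, and $\Sigma$ is the set of profiles $z=(x,y)$. Player 1 receives $x^\top Ay$, where $A$ includes the chance probabilities. Our proofs allow any real matrix $A$. Exploitability is

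$$\epsilon(z)=\tfrac12\Big(\max_{x'}x'^\top Ay-\min_{y'}x^\top Ay'\Big).$$

Let $n$ be the number of pairs, let $k=n-|\mathcal I|$, and let $d$ be the number of nonzero entries of $A$. We assume $k,d\ge1$.

### 2.2 Counterfactual Regret Minimization

In round $t$ the players use a behavioral profile $\sigma_t$, with sequence form $z_t=(x_t,y_t)$. Updates are exact and simultaneous. Put $g_t=Ay_t$ for player 1 and $g_t=-A^\top x_t$ for player 2. Counterfactual values are

$$v_t(I,a)=g_t(I,a)+\sum_{J:\operatorname{par}(J)=(I,a)}V_t(J),\qquad V_t(I)=\sum_a\sigma_t(I,a)v_t(I,a).\tag{1}$$

The instantaneous regret is $r_t(I,a)=v_t(I,a)-V_t(I)$. Cumulative regret satisfies $R_{t+1}=R_t+r_t$, with $R_1=0$ unless stated otherwise. The output is $\bar z_T=\frac1T\sum_{t\le T}z_t$, the usual CFR average.

Fix $L>0$ such that all counterfactual values of all profiles lie in $[-L/2,L/2]$. This holds if the terminal payoffs lie in that interval. In particular, $|r_t(I,a)|\le L$.

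We use the standard regret decomposition: for every $z=(x,y)\in\Sigma$,

$$\sum_p z(p)r_t(p)=x^\top Ay_t-x_t^\top Ay.\tag{2}$$

To check it, sum over player 1's pairs and substitute (1). The terms $V_t(J)$ with $\operatorname{par}(J)\ne\varnothing$ cancel, leaving $x^\top g_t$ minus a quantity independent of $x$. The sum vanishes at $x=x_t$, so it equals $(x-x_t)^\top Ay_t$. Adding the same identity for player 2 gives (2). Summing over $t$,

$$2T\epsilon(\bar z_T)=\max_{z\in\Sigma}\sum_p z(p)R_{T+1}(p).\tag{3}$$

Given preference degrees $1\le\delta(I,a)\le\delta^*$, **Pref-CFR(BR)** plays

$$a_t(I)=\arg\max_a\ \delta(I,a)R_t(I,a).\tag{4}$$

Ties are broken by a fixed priority order at each information set.

## 3 Motivation

### 3.1 The Best-Response Rule Is Not No-Regret

Suppose both players have actions 1 and 2, and each receives 1 if their actions differ and 0 otherwise. Take $\delta\equiv2$ and give priority to action 1. Rule (4) plays $(1,1),(2,2),(1,1),\dots$, and each action has average regret tending to $1/2$. Hence the rule achieves neither Blackwell approachability nor coarse correlated equilibrium in general-sum games. A convergence proof must use the zero-sum structure.

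The rate $T^{-1/2}$ fails even with that structure. Abernethy et al. (2026, Theorem 1.1) construct, for each integer $j\ge2$, a rational zero-sum game with $(j+1)^2-5$ actions per player. In it, simultaneous FP started from a designated action has unique best responses thereafter, and its duality gap is $\Theta(T^{-1/j})$. With $\delta\equiv2$ and the designated action first in priority, (4) produces exactly this run. So an exponent valid for all rational games of dimension $k$ must be $O(k^{-1/2})$.

### 3.2 The Vulnerability Rule Can Exceed Its Budget

The rule of Ju et al. (2025, Eq. 16) plays the action of largest regret if some average regret exceeds $\beta$. Otherwise it plays proportionally to $\delta-1$. Let $0<\beta<1/2$, give both players $\delta=(2,1)$ and priority to action 1, and take

$$A=\begin{pmatrix}0&-2\beta\\1&-1-2\beta\end{pmatrix}.$$

We claim that after $2j$ rounds the regrets are $(j,j)$ for the row player and $(-(2+2\beta)j,\,2\beta j)$ for the column player. This holds for $j=0$. From this state both players choose action 1, since the row regrets are tied and no average column regret exceeds $\beta$. The regrets of action 2 become $j+1$ and $2\beta(j+1)$. Both exceed $\beta(2j+1)$, so both players next choose action 2, which gives the claimed state for $j+1$.

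The average strategies therefore tend to uniform play, whose exploitability is $1/4+\beta/2$. This exceeds $\beta$, by an unbounded factor as $\beta\to0$.

Both $2\times2$ failures come from switching in every round. We next show that (4) cannot sustain such switching in a zero-sum game.

## 4 Method

### 4.1 Preference CFR with Best Responses

An **index rule** assigns a nondecreasing function $\phi_{I,a}:\mathbb R\to\mathbb R$ to each pair. In round $t$ it chooses the action maximizing $\phi_{I,a}(R_t(I,a))$, breaking ties by a fixed priority order. This covers (4), as well as additive and nonlinear preferences.

For an interval $W$ of rounds, the number of constant stretches of play is

$$P(W)=1+\#\{t:\ t,t+1\in W,\ z_t\ne z_{t+1}\}.$$

For $Q\ge1$ and $\mu\ge0$, call $A$ **$(Q,\mu)$-separated** if, for every integer $\ell\ge1$, each combination of its entries with integer coefficients in $[-\ell,\ell]$ is either zero or at least $L/(Q\ell^\mu)$ in absolute value. If $qA$ is an integer matrix for some $q>0$, this holds with $\mu=0$ and $Q=\max\{1,qL\}$.

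It also holds with $\mu=d$ and some $Q$ for almost every choice of the $d$ nonzero entries. Indeed, there are $O(\ell^{d-1})$ integer vectors of maximum norm $\ell$. Within a bounded box, each gives a combination smaller than $\ell^{-d}$ on a set of measure $O(\ell^{-d-1})$. The Borel–Cantelli lemma leaves finitely many exceptions, which $Q$ absorbs.

**Theorem 4.1.** *In a two-player zero-sum game, every index rule, started from any initial regrets, satisfies*

$$P(W)\le C|W|^{1-\gamma}$$

*on every interval $W$. The following constants are valid.*

*(a) For every real $A$: $\gamma=(2dn+3)^{-k}$ and $C=2(k+1)$.*

*(b) For $(Q,\mu)$-separated $A$: $\gamma=\dfrac1{(2+\mu)k}$ and $C=5(k+1)\sqrt{Qn^3}$.*

The constants do not depend on the preferences, and those in (a) do not depend on the values of the payoffs. We are not aware of (a) even for FP in matrix games. Below, $(C,\gamma)$ denotes any pair supplied by Theorem 4.1.

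**Theorem 4.2.** *In every two-player zero-sum game with perfect recall, for all preference degrees and all $T\ge1$, Pref-CFR(BR) satisfies*

$$\frac{R_{T+1}(I,a)}T\le\frac{\delta^*}{\delta(I,a)}\,CL\,T^{-\gamma}\quad\text{for every pair},\qquad \epsilon(\bar z_T)\le\tfrac12|\mathcal I|\,\delta^*CL\,T^{-\gamma}.$$

*In particular, $\bar z_T$ converges to the set of NE. If $A$ is rational, then $\epsilon(\bar z_T)=O(\delta^*T^{-1/(2k)})$.*

The regret bound includes information sets that their owner never reaches. Both theorems are proved in Appendix A.

### 4.2 Analysis of Vulnerability and Style

To repair the vulnerability rule, divide time into epochs $[j^2,(j+1)^2)$ for $j\ge1$. Fix $\beta(I)\ge0$. At the first round $s$ of an epoch, call $I$ *free* if $\max_aR_s(I,a)\le\beta(I)(s-1)$. During the epoch:

- a free information set keeps one action, chosen in any way, for example drawn proportionally to $\delta-1$;
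- every other information set plays $\arg\max_a\delta(I,a)\big(R_t(I,a)-\beta(I)(s-1)\big)$, with fixed priority.

Define

$$\hat\beta=\tfrac12\max_{z\in\Sigma}\sum_{(I,a)}z(I,a)\beta(I).$$

In a normal-form game with common vulnerability $\beta$, we have $\hat\beta=\beta$.

**Theorem 4.3.** *In every two-player zero-sum game with perfect recall, for all choices of the free actions, the epoch rule satisfies*

$$\frac{R_{T+1}(I,a)}T\le\beta(I)+6\delta^*CL\,T^{-\gamma/2},\qquad \epsilon(\bar z_T)\le\hat\beta+3|\mathcal I|\delta^*CL\,T^{-\gamma/2}.$$

The regret-matching form needs no epochs. Put $B_t(I,a)=R_t(I,a)-\beta(I)(t-1)$. Let **Pref-CFR(RM)** play proportionally to $\delta(I,a)B_t^+(I,a)$, and arbitrarily when these numbers all vanish. For $\beta=0$ this includes the rule of Ju et al. (2025, Eq. 13).

**Theorem 4.4.** *Against arbitrary opponents, Pref-CFR(RM) satisfies*

$$\frac{R_{T+1}(I,a)}T\le\beta(I)+L\sqrt{\frac{\sum_b\delta(I,b)}{\delta(I,a)\,T}}\le\beta(I)+L\sqrt{\frac{|\mathcal A(I)|\,\delta^*}T}.$$

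*The order $\sqrt{\delta^*/T}$ cannot be improved, even with two actions and $\beta=0$.*

These theorems certify that the output is acceptable. Ju et al. (2025, Eq. 9) also pose the goal of minimizing a style distance among acceptable profiles. Let $\operatorname{Dis}(z)=\sum_j|\psi_j(z)|$ for finitely many affine functions $\psi_j$, scaled so that $\operatorname{Dis}\le1$ on $\Sigma$. One example is a weighted $\ell_1$ distance to a preferred profile. For $\beta>0$, let

$$\mathrm{OPT}=\min\{\operatorname{Dis}(z):z\in\Sigma,\ \epsilon(z)\le\beta\}.$$

Define an *audit game* as follows. A designer controls all of $\mathcal I$ and picks $z=(x,y)$. An auditor has one root information set for each $j$, with two actions played with probabilities $\rho_j^+$ and $\rho_j^-$. At one further root information set the auditor accepts or challenges, the latter with probability $\lambda$. Below the challenge lies a copy of $\mathcal I$, where the auditor picks $(x',y')$. The designer pays

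$$\sum_j(\rho_j^+-\rho_j^-)\psi_j(z)+\frac{(\lambda x')^\top Ay-x^\top A(\lambda y')}{\beta}-2\lambda.\tag{5}$$

This payment is bilinear in the two sequence-form strategies, so the theorems above apply.

**Corollary 4.5.** *If a profile of the audit game has exploitability $\eta$, its designer strategy $z$ satisfies*

$$\operatorname{Dis}(z)\le\mathrm{OPT}+2\eta,\qquad\epsilon(z)\le\beta(1+2\eta).$$

*Run on the audit game with zero vulnerability, Pref-CFR(BR) drives $\eta$ to zero at a polynomial rate, and Pref-CFR(RM) does so at rate $O(T^{-1/2})$.*

Appendix B proves these results, except for the lower bound in Theorem 4.4, which is in Section 5.2.

## 5 Examples

### 5.1 Arbitrary Tie-Breaking Can Prevent Convergence

Player 1 chooses Out, receiving $-1/2$, or In, after which the players play matching pennies for $\pm1$. The value is 0. While player 1 chooses Out, all regrets of player 2 are zero, so both of her actions maximize (4).

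Break the first tie at the root in favor of Out. Player 1's coin in each round is determined by the history, so player 2's ties can be broken to defeat it. Then In has counterfactual value $-1$ in every round, and player 1 chooses Out forever. Exploitability is at least $1/4$ for all $T$ and all $\delta$. Thus Theorem 4.2, unlike Robinson's theorem, does not extend to arbitrary tie-breaking.

### 5.2 Pref-CFR(RM) Attains the Square-Root Dependence

Take two actions, $\delta=(D,1)$ and $\beta=0$. We use payoffs in $[0,2]$, so that $L=2$ after a shift. Call the state *balanced at level $S$* if $DR(1)=R(2)=S>0$.

In round 1, pay $1/D$ to an action of probability at most $1/2$ and zero to the other. The learner then plays that action with certainty. In round 2, a suitable payment of at most 2 to the other action balances the state.

From a balanced state, put $c=\min\{1,S/D\}$ and give payoffs $(c,0)$. The learner plays $(1/2,1/2)$, so the regrets change by $(c/2,-c/2)$ and stay positive. Its next strategy $\sigma$ has $\sigma(1)\ge1/2$ and

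$$\sigma(2)=\frac{S-c/2}{2S+c(D-1)/2}\ge\frac14.$$

Now give payoffs $(0,c')$, where

$$c'=\frac{c(D+1)}{2\big(D\sigma(2)+\sigma(1)\big)}\le2c.$$

This restores balance.

Let $\Psi=DR(1)^2+R(2)^2$. Since the learner plays proportionally to $(DR(1),R(2))$, each round increases $\Psi$ by exactly $Dr(1)^2+r(2)^2$. The two rounds therefore add at least $(D+1)c^2/4$. In a balanced state $\Psi=S^2(D+1)/D$, so $S^2$ grows by at least $Dc^2/4$. After finitely many repetitions $c=1$. Hence

$$\limsup_{T\to\infty}\frac{R_{T+1}(2)}{\sqrt T}\ge\sqrt{D/8}\ge\frac{L\sqrt{\delta^*}}6.$$

## 6 Conclusion and Prospect

Pref-CFR(BR) converges in all two-player zero-sum games with perfect recall, although its local rule is not no-regret. The reason is that zero-sum self-play with fixed priorities forces switching to become rare. The same fact yields a valid vulnerability guarantee in extensive form.

The exponents we obtain are small and do not explain the speed seen in practice. For rational games we do not close the gap between $1/(2k)$ and the obstruction $O(k^{-1/2})$ of Section 3.1. We also do not know whether an exponent of order $1/k$ holds for all real payoffs. Sampled and alternating updates are outside our analysis.

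## References

- Abernethy, J., Lai, K. A., Wibisono, A. Fast convergence of fictitious play for diagonal payoff matrices. *SODA*, 2021.
- Abernethy, J., Lazarsfeld, J., Wibisono, A. Arbitrarily slow polynomial convergence of fictitious play. arXiv:2610.08768, 2026.
- Burch, N., Moravčík, M., Schmid, M. Revisiting CFR+ and alternating updates. *JAIR*, 2019.
- Cesa-Bianchi, N., Lugosi, G. Potential-based algorithms in on-line prediction and game theory. *Machine Learning*, 2003.
- Daskalakis, C., Pan, Q. A counter-example to Karlin's strong conjecture for fictitious play. *FOCS*, 2014.
- Davis, T., Waugh, K., Bowling, M. Solving large extensive-form games with strategy constraints. *AAAI*, 2019.
- Fudenberg, D., Levine, D. K. Consistency and cautious fictitious play. *J. Economic Dynamics and Control*, 1995.
- Hart, S., Mas-Colell, A. A simple adaptive procedure leading to correlated equilibrium. *Econometrica*, 2000.
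- Heinrich, J., Lanctot, M., Silver, D. Fictitious self-play in extensive-form games. *ICML*, 2015.
- Johanson, M., Zinkevich, M., Bowling, M. Computing robust counter-strategies. *NeurIPS*, 2007.
- Ju, Q., Hei, F., Feng, T., Yi, D., Fang, Z., Luo, Y. Accelerating Nash equilibrium convergence in Monte Carlo settings through counterfactual value based fictitious play. *NeurIPS*, 2024. arXiv:2309.03084.
- Ju, Q., Tellier, T., Sun, M., Fang, Z., Luo, Y. Preference-CFR: Beyond Nash equilibrium for better game strategies. *ICML*, 2025. arXiv:2411.01217.
- Kalai, A., Vempala, S. Efficient algorithms for online decision problems. *JCSS*, 2005.
- Monderer, D., Samet, D., Sela, A. Belief affirming in learning processes. *J. Economic Theory*, 1997.
- Robinson, J. An iterative method of solving a game. *Annals of Mathematics*, 1951.
- Shapiro, H. N. Note on a computation method in the theory of games. *Comm. Pure Appl. Math.*, 1958.
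- von Stengel, B. Efficient computation of behavior strategies. *Games and Economic Behavior*, 1996.
- Wang, Y. Tie-breaking agnostic lower bound for fictitious play. arXiv:2507.09902, 2025.
- Zhang, B. H., Anagnostides, I., Sandholm, T. Scale-invariant regret matching and online learning with optimal convergence. arXiv:2510.04407, 2025.
- Zinkevich, M., Johanson, M., Bowling, M., Piccione, C. Regret minimization in games with incomplete information. *NeurIPS*, 2007.

## A Proof of Convergence of Pref-CFR(BR)

Fix a run of an index rule. A pair $(I,a)$ is *chosen* in round $t$ if $a_t(I)=a$, whether or not $I$ is reached. Thus $z_t(p)\in\{0,1\}$, and $z_t(p)=1$ exactly when $p$ and all its ancestor pairs are chosen.

Since play is pure, each counterfactual value is a sum of distinct entries of $A$ for player 1, and of $-A$ for player 2. Consequently:

$$\text{a sum of $\ell$ regrets $r_t(p)$ is a combination of the entries of $A$ with integer coefficients in $[-\ell,\ell]$.}\tag{6}$$

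### A.1 An Action Returns Only with Larger Regret

**Lemma A.1.**

*(i) We have $r_t(I,a_{t+1}(I))\ge0$, with strict inequality if $a_{t+1}(I)\ne a_t(I)$.*

*(ii) If $p$ is chosen in rounds $s<t$, then $R_t(p)\ge R_s(p)$. The inequality is strict if $p$ is not chosen in some intermediate round.*

*Proof.* Fix $I$. Give action $a$ the key $(\phi_{I,a}(R_t(I,a)),\text{priority of }a)$, and order keys lexicographically. Distinct actions have distinct keys, and the chosen action has the largest key, $K_t$. Its instantaneous regret is zero, so it has the same key in round $t+1$. Hence $K_{t+1}\ge K_t$, strictly if the choice changes.

If the choice changes to $b$, the key of $b$ has risen from below $K_t$ to above it. Since $\phi_{I,b}$ is nondecreasing, $r_t(I,b)>0$. If the choice does not change, the regret in (i) is zero.

For (ii), if $p$ is chosen throughout, its regret is constant. Otherwise $K_t>K_s$. These two keys have the same priority, so $\phi_p(R_t(p))>\phi_p(R_s(p))$, and hence $R_t(p)>R_s(p)$. ∎

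### A.2 Zero-Sum Play Limits the Gains from Returns

Let $W$ be an interval and $U(W)$ the set of pairs chosen in it. A subinterval $B$ is *full* if $U(B)=U(W)$. Suppose a full subinterval starts at $s$. For $p\in U(W)$, let $f_s(p)$ be the first round at or after $s$ in which $p$ is chosen, and put

$$h_s(p)=R_{f_s(p)}(p)-R_s(p).$$

Now let $s<t$ be the first rounds of two disjoint full subintervals. For $p\in U(W)$, define

$$Z(p)=\sum_{u=s}^{t-1}z_u(p),\qquad G(p)=R_{f_t(p)}(p)-R_{f_s(p)}(p).$$

Let $N(p)$ count the rounds $u$ such that $u,u+1\in[s,t)$, $z_u(p)=1$, and $p$ is not chosen in round $u+1$. Clearly $N(p)\le Z(p)$.

**Lemma A.2.**

*(i) $P([s,t))\le1+\sum_pN(p)$.*

*(ii) $G(p)$ is a sum of nonnegative terms, at least $N(p)$ of which are positive. The terms are sums of $r_u(p)$ over disjoint subintervals of $W$.*

*(iii) $\sum_pZ(p)G(p)=\sum_pZ(p)\big(h_t(p)-h_s(p)\big)$.*

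*Proof.* (i) Suppose every pair with $z_u(p)=1$ is chosen again in round $u+1$. Induction from the roots then gives $z_{u+1}=z_u$. So each change of profile is counted by some $N(p)$.

(ii) List the rounds from $f_s(p)$ to $f_t(p)$ in which $p$ is chosen as $u_0<\dots<u_l$. All lie in $W$, and

$$G(p)=\sum_{i<l}\big(R_{u_{i+1}}(p)-R_{u_i}(p)\big).$$

By Lemma A.1(ii), each term is nonnegative, and it is positive when $u_{i+1}>u_i+1$. Since $u_l\ge t$, every round counted by $N(p)$ is such a $u_i$.

(iii) By (2),

$$\sum_pz_u(p)r_w(p)=x_u^\top Ay_w-x_w^\top Ay_u,$$

which is antisymmetric in $u$ and $w$. Sum over $u,w\in[s,t)$. Pairs outside $U(W)$ contribute nothing, so

$$\sum_{p\in U(W)}Z(p)\big(R_t(p)-R_s(p)\big)=0.$$

Finally, substitute $R_t(p)-R_s(p)=G(p)-h_t(p)+h_s(p)$. ∎

### A.3 Index Rules Switch Rarely

*Proof of Theorem 4.1.* Put $\kappa(W)=|U(W)|-|\mathcal I|$, so that $0\le\kappa(W)\le k$. Fix a parameter $m$ and define integer scales $\tau_j\ge m$ for $j\ge1$.

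- In case (a), $m\ge4$ is an integer and $\tau_j=m^{(2dn+3)^j}$.
- In case (b), $m\ge1$ is real and $\tau_j=\Lambda^j$, where $\nu=2+\mu$ and $\Lambda=\big\lceil(4m\sqrt{Qn^3})^\nu\big\rceil\le(5m\sqrt{Qn^3})^\nu$.

We prove by induction on $j$ that every interval $W$ satisfies

$$\kappa(W)\le j\ \text{ and }\ |W|\ge\tau_j\quad\Longrightarrow\quad P(W)\le(j+1)|W|/m.\tag{7}$$

**Base case.** If $\kappa(W)\le1$, at most one information set $I$ changes its action in $W$, and it uses at most two actions. The values $v_t(I,\cdot)$ do not depend on the choice at $I$, so they are constant on $W$. By Lemma A.1(i), each switch goes to an action of strictly larger value. Hence $P(W)\le2\le2|W|/m$.

**Inductive step.** Let $j\ge2$ and $\tau=\tau_{j-1}$. Partition $W$ into consecutive blocks with lengths in $[\tau,2\tau)$. The function $P$ is subadditive under partitions into intervals. A block $B$ that is not full has $\kappa(B)\le j-1$, so

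$$P(B)\le j|B|/m.\tag{8}$$

It suffices to cover the blocks violating (8) at a total cost of $|W|/m$.

*Case (a).* A full block with $P(B)=1$ also satisfies (8), because $|B|\ge m$. Consider two full blocks with $P(B)>1$, starting at $s<t$. We claim that $h_s\ne h_t$.

Suppose $h_s=h_t$. Lemma A.2(ii) and (iii) give $Z(p)G(p)=0$ for all $p$. If $N(p)>0$, both factors would be positive, so every $N(p)$ is zero. Then $P([s,t))=1$ by Lemma A.2(i). This is impossible, since $[s,t)$ contains the first block.

Each $h_s(p)$ is a sum of fewer than $2\tau$ regrets. By (6), the vector $h_s$ has at most $(4\tau)^{dn}$ possible values. These blocks therefore contribute at most $2\tau(4\tau)^{dn}$ to $P(W)$. Since $\tau\ge m\ge4$,

$$2m\tau(4\tau)^{dn}\le\tau^{2dn+3}=\tau_j\le|W|,$$

so their contribution is at most $|W|/m$.

*Case (b).* Put $\theta=(4Qn\tau/|W|)^{1/\nu}$. We have $|W|/\tau\ge\Lambda\ge4Qn(2nm)^\nu$, and therefore

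$$\theta\le\frac1{2nm},\qquad 3\tau\le\theta^\nu|W|\le\theta|W|.\tag{9}$$

If there is at most one full block, it contributes at most $2\tau\le|W|/m$. Otherwise let $s$ and $t$ start the first and last full blocks.

Fix $p$ with $N(p)>0$. By Lemma A.2(ii), $G(p)$ contains $N(p)$ positive terms, whose lengths $\ell_i$ total at most $|W|$. By (6), separation and Jensen's inequality,

$$G(p)\ge\frac LQ\sum_i\ell_i^{-\mu}\ge\frac LQ\,N(p)^{1+\mu}|W|^{-\mu}.$$

All coordinates of $h_s$ and $h_t$ are at most $2\tau L$ in absolute value, and all coordinates of $Z$ are at most $|W|$. The terms on the left of Lemma A.2(iii) are nonnegative, so

$$N(p)G(p)\le Z(p)G(p)\le4\tau Ln|W|.$$

Together, the last two displays give $N(p)\le\theta|W|$. By Lemma A.2(i) and (9), the whole stretch from $s$ to the end of the last full block contributes at most

$$1+n\theta|W|+2\tau\le(n+1)\theta|W|\le|W|/m.$$

The blocks outside this stretch satisfy (8). This proves (7) in both cases.

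**Choice of $m$.** Given $W$, apply (7) with $j=k$.

In case (a), if $|W|^\gamma\ge4$, take $m=\lfloor|W|^\gamma\rfloor$. Then $\tau_k\le|W|$, and $P(W)\le2(k+1)|W|^{1-\gamma}$. If $|W|^\gamma<4$, the same bound follows from $P(W)\le|W|$.

In case (b), take $m=|W|^\gamma/(5\sqrt{Qn^3})$. If $m\ge1$, then $\tau_k\le|W|$ and (7) is the claimed bound. If $m<1$, the bound again follows from $P(W)\le|W|$. ∎

### A.4 Rare Switching Controls Every Counterfactual Regret

The quantity $P(W)$ ignores switches at information sets that their owner does not reach. The next lemma shows that it still controls regret there.

**Lemma A.3.** *Suppose the indices at $I$ are $\phi_{I,a}(R)=\delta(I,a)(R-c)$ for a constant $c$. Let $\Phi_t=\max_a\phi_{I,a}(R_t(I,a))$. For every interval $W=[s,e]$,*

$$\Phi_{e+1}\le\Phi_s+\delta^*L\,P(W).$$

*Proof.* Let $V'_t(J)$ be the value given by (1) when $g_t$ is combined with the owner's choices in round $t+1$. We claim that, for every $J$,

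$$V'_t(J)-V_t(J)\ge r_t(J,a_{t+1}(J))\ge0.\tag{10}$$

The second inequality is Lemma A.1(i). The first follows by induction from the leaves. With $b=a_{t+1}(J)$,

$$V'_t(J)=g_t(J,b)+\sum_{J':\operatorname{par}(J')=(J,b)}V'_t(J')\ge v_t(J,b)=V_t(J)+r_t(J,b).$$

Now let $b=a_{t+1}(I)$. This action attains $\Phi_{t+1}$, so (10) gives

$$\Phi_{t+1}\le\Phi_t+\delta(I,b)r_t(I,b)\le\Phi_t+\delta^*\big(V'_t(I)-V_t(I)\big).$$

If $z_{t+1}=z_t$, then $g_{t+1}=g_t$ and $V'_t(I)=V_{t+1}(I)$. So on each of the $P(W)$ constant stretches of play, the sum of $V'_t(I)-V_t(I)$ telescopes to a difference of two counterfactual values. Each such difference is at most $L$. ∎

*Proof of Theorem 4.2.* Apply Lemma A.3 with $c=0$ and $W=[1,T]$. Since $\Phi_1=0$, Theorem 4.1 gives

$$\delta(I,a)R_{T+1}(I,a)\le\delta^*CL\,T^{1-\gamma}.$$

The exploitability bound follows from (3) and $\sum_az(I,a)\le1$. Since $\Sigma$ is compact and $\epsilon$ is continuous, every limit point of $\bar z_T$ is an NE. ∎

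## B Proofs for Vulnerability and Style

### B.1 The Epoch Rule Respects Its Budget

*Proof of Theorem 4.3.* Within an epoch, play follows an index rule. At a free information set, take the constant index 1 for the selected action and the constant index 0 for the others. Theorem 4.1 allows arbitrary initial regrets, so it applies to each epoch. Lemma A.3 also applies, since we may imagine the same rule continued for one more round without changing the regrets accumulated so far.

Truncate the last epoch at round $T$. There are at most $\sqrt T$ epochs, each of length at most $3\sqrt T$. Fix $I$, and in the epoch starting at $s$ track

$$\Phi=\max_a\delta(I,a)\big(R(I,a)-\beta(I)(s-1)\big).$$

Replacing $s$ by the start of the next epoch cannot increase $\Phi$.

If $I$ is free in an epoch, then $\Phi\le0$ at its start, so $\Phi\le3\delta^*L\sqrt T$ at its end. In any other epoch, $\Phi$ grows by at most $\delta^*CL(3\sqrt T)^{1-\gamma}$. In the first epoch $I$ is free. Counting from the last epoch in which it is free, the final value satisfies

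$$\Phi\le3\delta^*L\sqrt T+3\delta^*CL\,T^{1-\gamma/2}\le6\delta^*CL\,T^{1-\gamma/2}.$$

Since $\delta\ge1$, this gives the regret bound. Equation (3) then gives the exploitability bound. ∎

### B.2 Pref-CFR(RM) Has Square-Root Dependence on the Preferences

*Proof of the upper bound in Theorem 4.4.* Fix $I$ and omit it from the notation. Let $\Psi_t=\sum_a\delta(a)B_t^+(a)^2$. Since $\beta\ge0$, we have $B_{t+1}(a)\le B_t^+(a)+r_t(a)$. Therefore

$$\Psi_{t+1}\le\Psi_t+2\sum_a\delta(a)B_t^+(a)r_t(a)+L^2\sum_a\delta(a).$$

The middle sum is a multiple of $\sum_a\sigma_t(a)r_t(a)=0$. Hence

$$\delta(a)B_{T+1}^+(a)^2\le\Psi_{T+1}\le TL^2\sum_b\delta(b).$$

Taking square roots and dividing by $T\sqrt{\delta(a)}$ gives the bound. ∎

### B.3 The Audit Game Selects an Optimal Style

*Proof of Corollary 4.5.* Put $e(z)=(\epsilon(z)-\beta)^+$. Maximizing (5) over the auditor's strategies gives

$$F(z)=\operatorname{Dis}(z)+2e(z)/\beta.$$

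Mix $z$ with an NE of the original game, giving the NE weight $e(z)/(\beta+e(z))$. By convexity, the mixture has exploitability at most $\beta$ and style distance at most $\operatorname{Dis}(z)+e(z)/\beta$. Therefore

$$F(z)\ge\mathrm{OPT}+e(z)/\beta.$$

A profile attaining $\mathrm{OPT}$ has $F=\mathrm{OPT}$, so the audit game has value $\mathrm{OPT}$. Exploitability $\eta$ in the audit game thus implies $F(z)\le\mathrm{OPT}+2\eta$. This gives $\operatorname{Dis}(z)\le\mathrm{OPT}+2\eta$ and $e(z)\le2\beta\eta$.

The rates follow by applying Theorem 4.2, or Theorem 4.4 together with (3), to the audit game. ∎
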